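\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\SetAlgorithmName{Protocol}{Protocol}{List of Protocols}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\em Proof.\ }}{\hspace*{\fill}$\square$\par\medskip}
\newcommand{\Pa}{{\cal P}_1}
\newcommand{\Pb}{{\cal P}_2}
\newcommand{\dvar}{d_{\mathtt{var}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cone}{C^{(1)}}

\begin{document}

\title{Erasure Emulation in One Round: Two-Message Oblivious Transfer from I.I.D.\ Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study oblivious transfer (OT) against the passive adversary when the parties hold i.i.d.\ samples, such as uniform channel inputs and their outputs, and send one message each, the receiver first. On the binary symmetric erasure channel (BSEC) with erasure probability $p<1/2$ and crossover probability $q$, the standard protocol of this kind discards a fraction $1-2p$ of the indices. We ask whether those indices can be used without a further round. If the receiver's choice must be hidden perfectly, they cannot: the standard protocol is optimal. If vanishing leakage is allowed, one round gives a positive rate from every finite source that admits OT at all, and on the BSEC it attains a fraction of the Shannon capacity that tends to one as $q\to1/2$.

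We also derive a single-letter upper bound for these one-round protocols. It shows that three rounds of recursive erasure emulation outperform all of them when $p<1/2$ and $0<|q-1/2|\le0.07$. For fixed $0<p<1/2$ and $q\to0$, it limits them to $p+(1-3p)H(q)+o(H(q))$, whereas we show that the OT capacity is $p+(1-p)H(q)+o(H(q))$ and that two rounds attain it to this order. The one-round upper bounds do not cover a sender who precodes the channel inputs or speaks first.
\end{abstract}

\section{Introduction}

Secure computation \cite{Yao} allows two parties to evaluate a function while keeping their inputs private. It can be built on oblivious transfer (OT) \cite{Kilian}, and OT can in turn be built on a noisy channel \cite{CK}. The efficiency of the latter step is measured by the OT capacity of Nascimento and Winter \cite{NW}. Ahlswede and Csisz\'ar \cite{AC} gave general bounds on it, and Rao and Prabhakaran \cite{RP} strengthened the upper bound.

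Recent lower bounds rely on interaction. For the binary symmetric erasure channel (BSEC) with erasure probability $p<1/2$ and crossover probability $q$, the standard protocol of \cite{AC} has one round and rate $p(1-H(q))$. It discards a fraction $1-2p$ of the indices, which form a binary symmetric channel (BSC). Suda, Watanabe, and Yamaguchi \cite{SWY} recycle these indices: the sender announces parities, which reveal emulated erasures to the receiver, and the receiver then speaks again. For the BSC, further improvements use polarization \cite{SW}, interactive parity checks \cite{Mergen}, and reverse reconciliation \cite{KW}; the last gives the rate $H(2q(1-q))-H(q)$. In each of these, the receiver's choice enters only after the sender has constrained its input by parity checks. The authors of \cite{SWY} suggest that interaction is necessary, and they note that no upper bound sensitive to the number of rounds was available to prove it.

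In this paper, we ask whether the discarded indices have to wait for another round. We keep the i.i.d.\ input used by the recursive protocol of \cite{SWY}, and allow one message from the receiver followed by one from the sender. In this model, we prove the following.
\begin{itemize}
\item If the receiver's choice must be hidden perfectly, the standard protocol is optimal for the BSEC with $p\le1/2$ (Theorem \ref{thm:perfect}).
\item If vanishing leakage is allowed, every finite source that admits OT admits it in one round at a positive rate (Theorem \ref{thm:positive}). Hence the standard protocol is suboptimal whenever $p<1/2$ and $q\notin\{0,1/2,1\}$. As $q\to1/2$, one round attains the Shannon capacity to leading order (Theorem \ref{thm:weak}).
\item One-round protocols obey a single-letter upper bound (Theorem \ref{thm:upper}). For $p<1/2$ and $0<|q-1/2|\le0.07$, the recursive protocol of \cite{SWY} with three rounds exceeds this bound (Theorem \ref{thm:noisy}).
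\item For fixed $0<p<1/2$ and $q\to0$, one round gives at most $p+(1-3p)H(q)+o(H(q))$. The unrestricted OT capacity is $p+(1-p)H(q)+o(H(q))$, and two rounds attain it to this order (Theorem \ref{thm:low}).
\end{itemize}
The last result also improves the lower bound for unrestricted protocols, since applying \cite{KW} to the discarded indices gives only the coefficient $1-3p$.

Our one-round protocol shares the receiver's choice among many slightly leaky transfers by algebraic geometric secret sharing \cite{CC}. This idea comes from OT combiners and correlation extractors \cite{HIKN,IKOS}. The closest work is the two-message extractor of Block, Gupta, Maji, and Nguyen \cite{BGMN}, which starts from leaky OT correlations and keeps a constant fraction of them. We start from an arbitrary source, and Theorem \ref{thm:weak} needs a combining step whose rate tends to one. For that step we confine the unwanted string to a low-dimensional code, as is done in private information retrieval \cite{WS} and homomorphic secret sharing \cite{FIKW}.

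Section \ref{sec:problem} defines the one-round capacity, and Section \ref{sec:review} recalls the known protocols and building blocks. Section \ref{sec:protocol} presents the one-round protocol, and Section \ref{sec:upper} the upper bounds. In Section \ref{sec:discussion}, we show that the example offered in \cite{SWY} as evidence for interaction needs only one round, and we list what remains open.

\section{Problem Formulation}\label{sec:problem}

We use the notation of \cite{TW}. Logarithms are binary unless written $\ln$, $H(q)$ is the binary entropy, and $\dvar$ is the variational distance. We write $X_{-i}$ for $X^n$ with its $i$th entry removed.

The sender $\Pa$ observes $X^n$ and the receiver $\Pb$ observes $Y^n$, where $(X^n,Y^n)$ is i.i.d.\ according to a distribution $P_{XY}$ on finite alphabets. Their inputs are independent and uniform: $K_0,K_1\in\{0,1\}^l$ for $\Pa$, and $B\in\{0,1\}$ for $\Pb$. In a {\em one-round protocol}, $\Pb$ sends $\Pi_1$, generated from $(Y^n,B)$, and $\Pa$ replies with $\Pi_2$, generated from $(X^n,K_0,K_1,\Pi_1)$. Then $\Pb$ outputs $\hat K$. With $\Pi=(\Pi_1,\Pi_2)$ and $\overline B=B\oplus1$, the protocol is $(\varepsilon,\delta_1,\delta_2)$-secure if
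\begin{align}
\Pr(\hat K\ne K_B)&\le\varepsilon,\label{eq:c1}\\
\dvar(P_{K_{\overline B}Y^n\Pi B},P_{K_{\overline B}}\times P_{Y^n\Pi B})&\le\delta_1,\label{eq:c2}\\
\dvar(P_{BK_0K_1X^n\Pi},P_B\times P_{K_0K_1X^n\Pi})&\le\delta_2.\label{eq:c3}
\end{align}
Both parties may use private randomness. Given a party's observation, input, and the messages, that randomness is independent of the other party's data, so we include it in the party's view when convenient.

The one-round capacity $\Cone(P_{XY})$ is the supremum of rates $R$ such that, for all $\varepsilon,\delta_1,\delta_2>0$ and all large $n$, a secure one-round protocol with $l\ge nR$ exists. Requiring $\delta_2=0$ defines $\Cone_{\rm perf}(P_{XY})$.

In the BSEC source, $X$ is a uniform bit, $\hat Y$ is $X$ flipped with probability $q$, and $Y$ is $\hat Y$ erased with probability $p$. We assume $0\le p\le1/2$ and write $\Cone(p,q)$ and $\Cone_{\rm perf}(p,q)$. The OT capacity of the channel, with arbitrary inputs and interaction, is denoted by $C_{\mathtt{OT}}(p,q)$. The bound $\max_{P_X}\min[I(X\wedge Y),H(X|Y)]$ of \cite{AC} gives
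\begin{align}
C_{\mathtt{OT}}(p,q)\le\min\big[&(1-p)(1-H(q)),\nonumber\\
&p+(1-p)H(q)\big].\label{eq:AC}
\end{align}

\section{Review of Known Protocols}\label{sec:review}

In the standard protocol \cite{AC}, $\Pb$ announces two index sets of size about $np$. The set ${\cal I}_B$ contains random non-erased indices, and ${\cal I}_{\overline B}$ contains erased ones. Then $\Pa$ extracts a key from each $X_{{\cal I}_b}$ and encrypts $K_b$ with it. This takes one round, has $\delta_2=0$, and attains the rate $p(1-H(q))$.

The discarded indices carry about $n(1-2p)$ fresh samples of the BSC source. Any one-round protocol for them can run alongside the standard one with the same $B$, so
\begin{align}
\Cone(p,q)\ge p(1-H(q))+(1-2p)\Cone(0,q).\label{eq:split}
\end{align}
The recursive protocol instead spends further rounds on them. With $T$ rounds it attains \cite[Theorem 1]{SWY}
\begin{align}
R_T(p,q)=\sum_{t=1}^T\bigg\{\prod_{j=1}^{t-1}\frac{1-2p_j}{2}\bigg\}p_t(1-H(q_t)),\label{eq:RT}
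\end{align}
where $(p_1,q_1)=(p,q)$, $p_{t+1}=2q_t(1-q_t)$, and $q_{t+1}=q_t^2/(1-p_{t+1})$.

We need two standard facts about universal hashing \cite[Chapters 6 and 7]{TW}.

\paragraph*{Information Reconciliation} Suppose $-\log P_{S|Z}(S|Z)\le a$ except with probability $\eta$. Then $S$ can be recovered from $Z$ and a hash of length $a+t$, with error at most $\eta+2^{-t}$.

\paragraph*{Privacy Amplification} Suppose $-\log P_{S|Z}(S|Z)\ge a$ except with probability $\eta$, and the adversary sees $Z$ and $\kappa$ further bits. Then a hash of $S$ of length $a-\kappa-t$ is within $2\eta+2^{-t/2}$ of being uniform and independent of the adversary's view.

Together they reduce OT to an entropy gap.

\begin{lemma}\label{lem:gap}
Let $N$ range over an increasing sequence with bounded consecutive ratios. For each $N$, let $\Pb$ generate $U$ from $(Y^N,B)$, and let $\Pa$ generate $(M,S_0,S_1)$ from $(X^N,U)$, where each $S_b$ takes $2^{O(N)}$ values. Suppose that the laws of $(X^N,U)$ under $B=0$ and $B=1$ are at distance $2^{-\Omega(N)}$. Suppose also that, for some $a_N$ and under each $B=b$,
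\begin{align*}
H(S_b|Y^N,U,M)&\le a_N,\\
H(S_{\overline b}|Y^N,U,M,S_b)&\ge a_N+NR.
\end{align*}
Then $\Cone(P_{XY})\ge R$.
\end{lemma}
\begin{proof}
Given $n$, take $N=\Theta(\sqrt n)$ and run $r=\lfloor n/N\rfloor$ independent blocks with the same $B$. The leakage about $B$ is at most $r2^{-\Omega(N)}\to0$.

Fix $\Delta>0$. The self-informations of a block have variance $O(N^2)$. By Chebyshev's inequality, their sums are within $rN\Delta$ of their means with probability tending to one. For each $b$, $\Pa$ sends a hash of $S_b^r$ of length $r(a_N+2N\Delta)$, and encrypts $K_b$ with a second hash of length $rN(R-5\Delta)$. These go in the same message as $M^r$. The two facts above give \eqref{eq:c1} and \eqref{eq:c2}.
\end{proof}

\section{One-Round Protocol}\label{sec:protocol}

To see the idea, let $\Pb$ announce its own parities, complemented if $B=1$, instead of waiting for those of $\Pa$. Then $\Pa$ can sort the emulated erasures into two index sets by itself. However, the parities of the two parties are correlated, and so $B$ leaks. We will tolerate such leakage in short blocks, where it is small, and remove it by secret sharing across the blocks.

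Throughout this section, $d\ge16$ is a power of two, $Q=d^4$, $\F=\F_Q$, and $\gamma=d^{-6}/2$.

\subsection{Combining Leaky Transfers}

A {\em selector} of width $w$ on $N$ samples is an exchange of the following form, where $w$ is a positive multiple of $\log Q$. First, $\Pb$ draws a uniform $J\in\F$ and sends a message. Then $\Pa$ generates a reply and a table $\Gamma=(\Gamma(z):z\in\F)$ of $w$-bit strings. Let ${\cal V}_1$ consist of $X^N$ and the first message, and let ${\cal V}_2$ be the final view of $\Pb$. We require
\begin{align}
\E\,\dvar(P_{J|{\cal V}_1},P_{\rm unif})&\le\gamma,\label{eq:s1}\\
H(\Gamma(J)|{\cal V}_2)&\le\gamma w,\label{eq:s2}\\
H(\Gamma|{\cal V}_2)&\ge(Q-1-\gamma)w.\label{eq:s3}
\end{align}
Thus, a selector is an imperfect $1$-out-of-$Q$ OT with a random choice.

For each $t\ge1$ and $g=d^{2t}$, the tower of Garcia and Stichtenoth \cite{GS} contains a function field over $\F$ with genus at most $g$ and at least $m+1$ rational places $P_\infty,P_1,\ldots,P_m$, where $m=(d^2-1)g$. Let ${\cal L}(k)$ be the Riemann--Roch space of $kP_\infty$. We use three facts \cite{Sti}:
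\begin{itemize}
\item ${\cal L}(k){\cal L}(k')\subset{\cal L}(k+k')$;
\item $\dim{\cal L}(k)\le k+1$;
\item evaluation of ${\cal L}(k)$ at any $s$ of the places $P_i$ is onto $\F^s$ if $k\ge s+2g-1$.
\end{itemize}
When a function $f$ is used as a vector, it means $(f(P_i))_{i\in[m]}$.

Let $\Lambda$ be the space of polynomials $\lambda(z)=\sum_{j=0}^{d-1}a_jz^j$ with
\[
a_j\in{\cal L}\big(m/d+2g+3g(d-1-j)\big).
\]
For $z\in\F$, write $\lambda[z]_i=\sum_ja_j(P_i)z^j$, and for $c\in\F^m$, write $\lambda[c]=(\lambda[c_i]_i)_{i\in[m]}$. Fix $e\in\F^m$ that takes $d$ distinct values, each on $m/d$ coordinates.

\begin{lemma}\label{lem:rank}
For every $f\in{\cal L}(3g)$, the linear map $\lambda\mapsto\lambda[f]$ on $\Lambda$ has rank at most $5m/d$, while $\lambda\mapsto\lambda[f+e]$ is onto $\F^m$.
\end{lemma}
\begin{proof}
The vector $\lambda[f]$ is the evaluation of an element of ${\cal L}(m/d+2g+3g(d-1))$. This space has dimension at most $m/d+3gd\le5m/d$.

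By the binomial expansion, the substitution $z\mapsto z+f$ maps $\Lambda$ bijectively onto itself. It therefore suffices to prove the second claim for $f=0$. Let $v\in\F^m$. For each value $\alpha$ taken by $e$, choose $b_\alpha\in{\cal L}(m/d+2g)$ that agrees with $v$ on $\{i:e_i=\alpha\}$. Let $\ell_\alpha\in\F[z]$ be the Lagrange polynomials of these $d$ values. Then $\lambda=\sum_\alpha b_\alpha\ell_\alpha$ lies in $\Lambda$, and $\lambda[e]=v$.
\end{proof}

We identify $w$-bit strings with $\F^k$, where $k=w/\log Q$, and evaluate elements of $\Lambda^k$ componentwise. One block of our construction is described in Protocol \ref{prot:main}.

\begin{algorithm}[t]
\caption{One-Round Protocol}\label{prot:main}
1: $\Pb$ generates the first messages of $m$ independent selectors, with choices $J^m$. It draws $f$ uniformly from ${\cal L}(3g)$ and sets $c=f+Be$. It sends the selector messages and $A=J^m+c$.

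\smallskip
2: $\Pa$ generates the selector replies and the tables $\Gamma_1,\ldots,\Gamma_m$. It draws $\lambda_0,\lambda_1$ independently and uniformly from $\Lambda^k$. It sends the replies and, for all $i\in[m]$ and $z\in\F$,
\[
D_i(z)=\lambda_0[z+e_i]_i+\lambda_1[z]_i+\Gamma_i(z+A_i).
\]

3: $\Pa$ sets $S_b=\lambda_b$ for $b=0,1$, and the parties finish as in Lemma \ref{lem:gap}.
\end{algorithm}

\begin{lemma}\label{lem:combine}
If a selector of width $w$ on $N$ samples exists, then $\Cone(P_{XY})\ge(1-11/d)w/N$.
\end{lemma}
\begin{proof}
We verify the hypotheses of Lemma \ref{lem:gap} for the block lengths $mN$.

First, consider the leakage about $B$. Given ${\cal V}_1$, the law of $J$ is a mixture of the uniform law and another law. The latter can be given weight $1-Q\min_zP_{J|{\cal V}_1}(z)$, whose mean is at most $Q\gamma=1/(2d^2)$ by \eqref{eq:s1}. Reveal to $\Pa$ the set ${\cal E}$ of selectors that use the latter component. Since $g/m>1/d^2$, Hoeffding's inequality gives $\Pr(|{\cal E}|>g)\le\exp(-m/(2d^4))$. If $|{\cal E}|\le g$, then $f_{\cal E}$ is uniform, and the $J_i$ outside ${\cal E}$ are uniform and independent of $(f,J_{\cal E})$. In that case $A$ is uniform for either value of $B$.

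Next, fix $B=b$. Let ${\cal V}$ consist of $f$ and the views of $\Pb$ in all selectors. Put $\Gamma_J=(\Gamma_i(J_i))_i$ and $h=\log|\Lambda^k|$. Since $\F$ has characteristic two,
\begin{align}
(D_i(c_i))_i=\lambda_b[f+e]+\lambda_{\overline b}[f]+\Gamma_J.\label{eq:decode}
\end{align}
Given ${\cal V}$, the last two terms have entropy at most $5wm/d$ and $\gamma wm$, by Lemma \ref{lem:rank} and \eqref{eq:s2}. The first term determines $wm$ bits of $\lambda_b$. Hence
\[
H(\lambda_b|{\cal V},D)\le h-wm+(5/d+\gamma)wm.
\]

For the other string, note that $(\lambda_0,\lambda_1)$ is independent of $({\cal V},\Gamma^m)$. Thus
\begin{align*}
I(\lambda_{\overline b}\wedge D|{\cal V},\lambda_b)
&\le I(\lambda_{\overline b}\wedge D|{\cal V},\lambda_b,\Gamma_J)\\
&=H(D|{\cal V},\lambda_b,\Gamma_J)-H(\Gamma^m|{\cal V},\Gamma_J).
\end{align*}
By \eqref{eq:decode}, the first term on the right is at most $(5/d+Q-1)wm$. By \eqref{eq:s2} and \eqref{eq:s3}, the second is at least $(Q-1-2\gamma)wm$. Therefore
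\[
H(\lambda_{\overline b}|{\cal V},D,\lambda_b)\ge h-(5/d+2\gamma)wm.
\]
The gap between the two entropy bounds is $(1-10/d-3\gamma)wm$, and $3\gamma\le1/d$.
\end{proof}

\subsection{Selectors from Weak Signals}

We obtain a selector by repeating a much weaker exchange, which we call a {\em probe}. In a probe, $\Pb$ sends a message that depends on a value $j\in\F$. Then $\Pa$ generates a reply and a table $V=(V(z):z\in\F)$ of $s$-bit strings. With the views defined as before, the probe has parameters $I,\chi>0$ if there is a reference law $P^\circ$ such that, for every $j$,
\begin{align}
s-H(V(j)|{\cal V}_2)&\ge I,\label{eq:p1}\\
Qs-H(V|{\cal V}_2)&\le(1+\gamma/4)I,\label{eq:p2}\\
\chi^2(P_{{\cal V}_1|j}\|P^\circ)&\le\chi.\label{eq:p3}
\end{align}

\begin{lemma}\label{lem:probe}
Fix $d$ and $s$. If $\chi/I$ is sufficiently small, then a probe on $N_0$ samples yields a selector with $w/N\ge(1-\gamma)I/N_0$.
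\end{lemma}
\begin{proof}
Let $G=\lceil(I\chi)^{-1/2}\rceil$. Since $I\le s$, we have $GI\to\infty$ and $G\chi\to0$ as $\chi/I\to0$. Run $G$ independent probes with the same uniform value $J$. For each value of $J$, the $\chi^2$-divergence of $\Pa$'s view from $(P^\circ)^G$ is at most $(1+\chi)^G-1\to0$. This gives \eqref{eq:s1}.

Let $w$ be the largest multiple of $\log Q$ not exceeding $(1-\gamma/4)GI$, so that eventually $w\ge(1-\gamma/3)GI$. The sender applies a random invertible binary matrix to each $V(z)^G\in\{0,1\}^{Gs}$ and keeps the first $w$ bits as $\Gamma(z)$. Its reply contains the probe replies, the matrix, and the other $Gs-w$ bits for every $z$. By \eqref{eq:p2},
\begin{align*}
H(\Gamma|{\cal V}_2)&\ge G\big(Qs-(1+\gamma/4)I\big)-Q(Gs-w)\\
&\ge(Q-1-\gamma)w.
\end{align*}

For \eqref{eq:s2}, consider $\imath=\log(2^sP(V(j)|{\cal V}_2))$ in one probe. By \eqref{eq:p1} and \eqref{eq:p2}, $I\le\E\imath\le2I$. On $[0,2^s]$, the function $x(\ln x)^2$ is at most a constant times $x\ln x-x+1$, so $\E\imath^2=O(I)$. By Chebyshev's inequality, the sum of the $G$ values of $\imath$ exceeds $w+\gamma GI/8$ except with probability $O(1/(GI))$. The revealed bits form a universal hash, so $\Pb$ recovers $V(J)^G$ with vanishing error. Fano's inequality gives \eqref{eq:s2}.
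\end{proof}

We call a source {\em nontrivial} if two of the conditional laws $P_{X|Y}(\cdot|y)$ are distinct and have intersecting supports. Otherwise, $X$ and $Y$ are independent given their common part, and the OT capacity is zero for any number of rounds \cite{AC}. Our first probe emulates erasures by the order of a pair, as in von Neumann's extractor \cite{vN}.

\begin{theorem}\label{thm:positive}
Every nontrivial source satisfies $\Cone(P_{XY})>0$. In particular, $\Cone(p,q)>p(1-H(q))$ for $p<1/2$ and $q\notin\{0,1/2,1\}$.
\end{theorem}
\begin{proof}
Let $y,y'$ witness nontriviality. The receiver groups its samples in pairs and announces the first $\lfloor nP_Y(y)P_Y(y')/2\rfloor$ pairs on which it sees $(y,y')$ or $(y',y)$. It aborts if there are too few, which has vanishing probability. This announcement does not involve $B$.

Each such pair is a sample of a new source. In it, $\Pb$ holds a uniform sign $Y'$ recording the order, and $\Pa$ holds two symbols $X'$. Let $\mu=\E[Y'|X']$. Swapping the two symbols negates $\mu$ and interchanges the laws of $X'$ under $Y'=\pm1$. Hence $\mu Y'$ is independent of $Y'$. Moreover, $\beta_0=\E\mu^2$ is positive because the two laws differ, and is less than one because their supports intersect.

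The receiver can now convey a sign $\sigma$ weakly. It takes $r$ samples and announces $\sigma\prod_iY'_i$. The sender multiplies the announcement by $\prod_i\mu_i$ and obtains $\xi=\sigma\prod_i\mu_iY'_i$. The law of $\xi$ depends on $\Pb$'s view only through $\sigma$. As the reference law, take the law of $\Pa$'s view for uniform $\sigma$. Under it, $\E\xi=0$ and $\E\xi^2=\beta:=\beta_0^r$. Given $\sigma$, the view has density $1+\sigma\xi$ with respect to it.

The probe conveys one pair of signs for each $z\in\F$. With independent uniform signs $\sigma_z$, this pair is $(\sigma_z,\sigma_z)$ if $z\ne j$ and $(\sigma_z,-\sigma_z)$ if $z=j$. The sender replies with the unordered pairs $\{\xi_{z,1},\xi_{z,2}\}$. It lets the bit $V(z)$ indicate which of the two is larger, breaking ties by a coin.

Given ${\cal V}_2$, the bits $V(z)$ are independent, and those with $z\ne j$ are uniform by exchangeability. For $z=j$, the density is $1-\xi_1\xi_2+\sigma_j(\xi_1-\xi_2)$. Hence $V(j)$, viewed as a sign, has conditional mean of magnitude $\zeta=|\xi_1-\xi_2|/(1-\xi_1\xi_2)$. Writing $\E^\circ$ for the reference expectation,
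\[
\E\zeta^2=\E^\circ\frac{(\xi_1-\xi_2)^2}{1-\xi_1\xi_2}\ge\frac12\E^\circ(\xi_1-\xi_2)^2=\beta,
\]
where $0/0=0$. So \eqref{eq:p1} and \eqref{eq:p2} hold with $s=1$ and $I=1-H(V(j)|{\cal V}_2)\ge\beta/(2\ln2)$.

After averaging over the signs, $\Pa$'s view has density $\prod_z(1\pm\xi_{z,1}\xi_{z,2})$. Thus \eqref{eq:p3} holds with $\chi=(1+\beta^2)^Q-1$, and $\chi/I\to0$ as $r\to\infty$. Lemmas \ref{lem:probe} and \ref{lem:combine} with $d=16$ give the first claim. The second follows from \eqref{eq:split}.
\end{proof}

This probe wastes most of the mutual information. For a very noisy BSC, orthogonal signals avoid the waste.

\begin{theorem}\label{thm:weak}
Uniformly in $0\le p\le1/2$,
\[
\lim_{q\to1/2}\frac{\Cone(p,q)}{(1-p)(1-H(q))}=1.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:AC} and \eqref{eq:split}, it suffices to prove the lower bound for $p=0$. Label the bits by $\pm1$ and put $\theta=1-2q$. Then $X_i=Y_iZ_i$, where $Z_i$ has mean $\theta$ and is independent of $Y_i$.

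Let $h_z\in\{\pm1\}^L$, $z\in\F$, be the rows of a Hadamard matrix of order $Q$ with each column repeated $L/Q$ times. In the probe, $\Pb$ draws a uniform sign $\sigma$ and announces $(\sigma h_{j,i}Y_i)_{i\in[L]}$. Multiplying by $X^L$, the sender obtains $x=(\sigma h_{j,i}Z_i)_i$. The announcement is uniform and independent of $x$. Put $\xi_z=\langle h_z,x\rangle/\sqrt L$, and let $\E^\circ$ refer to uniform $x$.

Under uniform $x$, the $\xi_z$ converge to independent standard Gaussians as $L\to\infty$. The sender quantizes each $\xi_z$ into $2^s$ intervals of equal Gaussian measure. It then applies the random correction given by a maximal coupling with the uniform law, and calls the result $V$. Under uniform $x$, the table $V$ is exactly uniform, and the correction changes it with probability $o(1)$ as $L\to\infty$. No reply is sent.

Let $a(v)$ be the mean of a standard Gaussian on interval $v$, and let $\alpha_s=2^{-s}\sum_va(v)^2$. Then $\alpha_s\to1$ as $s\to\infty$. Since $\E^\circ\xi_j^2=1$, the central limit theorem gives $\E^\circ[\xi_ja(V(j))]\to\alpha_s$ as $L\to\infty$. By the Cauchy--Schwarz inequality, we can therefore fix $s$ and $L$ so that, for all $j$,
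\begin{align}
\E^\circ\big[(\E^\circ[\xi_j|V(j)])^2\big]\ge1-\gamma/10.\label{eq:quant}
\end{align}

Now let $\theta\to0$. Given $(j,\sigma)$, the vector $x$ has density $1+\theta\sigma\sqrt L\xi_j+O(\theta^2)$. Hence, for $\tilde V=V(j)$ or $\tilde V=V$, the entropy $H(\tilde V|{\cal V}_2)$ falls short of its maximum by
\[
\frac{\theta^2L}{2\ln2}\,\E^\circ\big[(\E^\circ[\xi_j|\tilde V])^2\big]+O(|\theta|^3).
\]
The expectation is at most one. Together with \eqref{eq:quant}, this shows that \eqref{eq:p1} and \eqref{eq:p2} hold for small $\theta$ with $I=(1-\gamma/8)\theta^2L/(2\ln2)$. Averaging over $\sigma$ removes the linear term of the density, so $\chi=O(\theta^4)$.

For small $\theta$, Lemmas \ref{lem:probe} and \ref{lem:combine} now give
\[
\Cone(0,q)\ge(1-11/d)(1-\gamma)^2\frac{\theta^2}{2\ln2}.
\]
Since $1-H(q)\sim\theta^2/(2\ln2)$ and $d$ is arbitrary, the claim follows.
\end{proof}

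\section{Upper Bounds for One-Round Protocols}\label{sec:upper}

Consider an $(\varepsilon,\delta_1,\delta_2)$-secure one-round protocol. Write $U=\Pi_1$, and let $P_b$ be the law under $B=b$. By \eqref{eq:c3}, the two laws of $(X^n,U)$ are at distance at most $2\delta_2$. We compare the two choices by coupling them.

\begin{lemma}\label{lem:couple}
Let $(X^n,U,Y_0^n)$ have law $P_0$, and let the law of $(X^n,U,Y_1^n)$ be within $2\delta_2$ of $P_1$. Then
\[
(1-2\varepsilon-2\delta_1-4\delta_2)l\le I(X^n\wedge Y_0^n|Y_1^n,U)+2.
\]
\end{lemma}
\begin{proof}
Generate $(K_0,K_1,\Pi_2)$ from $(X^n,U)$ as in the protocol. Fano's inequality gives $H(K_0|Y_0^n,\Pi)\le2\varepsilon l+1$. By \eqref{eq:c2}, $K_0$ is within $2\delta_1+4\delta_2$ of being uniform and independent of $(Y_1^n,\Pi)$. Thus $H(K_0|Y_1^n,\Pi)\ge(1-2\delta_1-4\delta_2)l-1$. The second entropy exceeds the first by at most
\[
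I(K_0\wedge Y_0^n|Y_1^n,\Pi)\le I(X^n\wedge Y_0^n|Y_1^n,U).
\]
\end{proof}

\begin{theorem}\label{thm:perfect}
For $0\le p\le1/2$, we have $\Cone_{\rm perf}(p,q)=p(1-H(q))$.
\end{theorem}
\begin{proof}
The standard protocol gives achievability. For the converse, we may assume $q\ne1/2$ by \eqref{eq:AC}. The function $P_b(u|x^n)$ is the image of $P_b(u|\hat y^n)$ under the transition matrix of $n$ uses of the BSC, which is invertible. So $\delta_2=0$ forces the law of $(X^n,\hat Y^n,U)$ to be the same for both $b$.

Draw $Y_0^n$ and $Y_1^n$ independently from $P_0(\cdot|\hat Y^n,U)$ and $P_1(\cdot|\hat Y^n,U)$. Then
\begin{align*}
I(X^n\wedge Y_0^n|Y_1^n,U)&\le I(X^n\wedge\hat Y^n|Y_1^n,U)\\
&=nH(X|Y)-nH(X|\hat Y),
\end{align*}
which equals $np(1-H(q))$. Lemma \ref{lem:couple} completes the proof.
\end{proof}

By Theorem \ref{thm:positive}, this conclusion fails for vanishing $\delta_2$. We can still apply the privacy constraint to one coordinate at a time, by conditioning on all the other symbols of the sender.

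We call $(U,X,Y_0,Y_1)$ {\em admissible} if $U$ has a finite alphabet and the following hold:
\begin{itemize}
\item $(X,Y_b)\sim P_{XY}$ for $b=0,1$;
\item $U-Y_b-X$ is a Markov chain for $b=0,1$;
\item $Y_0-(X,U)-Y_1$ is a Markov chain.
\end{itemize}

\begin{theorem}\label{thm:upper}
For every finite source,
\[
\Cone(P_{XY})\le\sup I(X\wedge Y_0|Y_1,U),
\]
where the supremum is over admissible $(U,X,Y_0,Y_1)$.
\end{theorem}
\begin{proof}
Take $(X^n,U,Y_0^n)\sim P_0$, and draw $Y_1^n$ from $P_1(\cdot|X^n,U)$ independently of $Y_0^n$. Where this conditional law is undefined, fill $Y_1^n$ with a new symbol. Lemma \ref{lem:couple} applies.

Let $o(1)$ denote a term that vanishes with $\delta_2$, uniformly in $n$. Continuity of entropy in each coordinate gives
\[
H(X^n|Y_1^n,U)\le nH(X|Y)+n\,o(1).
\]
Put $U_i=(U,X_{-i})$. By the chain rule,
\begin{align}
H(X^n|U,Y_0^n,Y_1^n)&\ge\sum_iH(X_i|U_i,Y_0^n,Y_1^n)\nonumber\\
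&=\sum_iH(X_i|U_i,Y_{0,i},Y_{1,i}).\label{eq:han}
\end{align}
For the equality, note that $P_b(y_{-i}|x^n,u,y_i)$ is proportional to $P(y_{-i}|x_{-i})P_b(u|y^n)$, which does not involve $x_i$. Similarly, $U_i-Y_i-X_i$ is a Markov chain under each $P_b$. Also, the two laws of $(X_i,U_i)$ are at distance at most $2\delta_2$.

It remains to let $\delta_2\to0$ without a bound on the alphabet of $U_i$. Write $\overline W=P_{X|Y}$. For nonnegative vectors $\rho=(\rho_0,\rho_1)$ indexed by ${\cal Y}$, put $\nu_b(x)=\sum_y\overline W(x|y)\rho_b(y)$ and
\[
\mu_\rho(x,y_0,y_1)=\frac{\rho_0(y_0)\overline W(x|y_0)\,\rho_1(y_1)\overline W(x|y_1)}{\max[\nu_0(x),\nu_1(x)]},
\]
with $0/0=0$. Each entry is at most $\min_b\nu_b(x)$, so $\mu_\rho$ is continuous in $\rho$. Let
\[
\Phi(\rho)=\sum_{x,y_0,y_1}\mu_\rho(x,y_0,y_1)\log\frac{\mu_\rho(y_0,y_1)}{\mu_\rho(x,y_0,y_1)}.
\]
This unnormalized conditional entropy is continuous, homogeneous of degree one, and nondecreasing in each entry of the measure.

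Give each value $u$ of $U_i$ the weight $\omega(u)=(P_0(u)+P_1(u))/2$, and set $\rho_b(y)=P_b(U_i=u,Y_i=y)/\omega(u)$. Under $\omega$, the random pair $\rho$ lies in the compact set $\|\rho_0\|_1+\|\rho_1\|_1=2$ and satisfies
\[
\E\rho_b=P_Y,\qquad\E\|\nu_0-\nu_1\|_1\le4\delta_2.
\]
The law of $(U_i,X_i,Y_{0,i},Y_{1,i})$ dominates $\omega\mu_\rho$ entrywise. So the $i$th term of \eqref{eq:han} is at least $\E\Phi(\rho)$.

Average the law of $\rho$ over $i$, and pass to a weak limit along protocols with $\varepsilon,\delta_1,\delta_2\to0$. In the limit, $\nu_0=\nu_1$ almost surely, and every achievable rate is at most $H(X|Y)-\E\Phi(\rho)$. By Carath\'eodory's theorem, a finitely supported law on $\{\nu_0=\nu_1\}$ has the same values of $\E\rho$ and $\E\Phi(\rho)$. Let $U$ index its atoms, and let $\mu_\rho$ be the conditional law of $(X,Y_0,Y_1)$ given $U$. This tuple is admissible, and $I(X\wedge Y_0|Y_1,U)=H(X|Y)-\E\Phi(\rho)$.
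\end{proof}

For the BSC and constant $U$, the quantity in Theorem \ref{thm:upper} is the rate $H(2q(1-q))-H(q)$ of \cite{KW}.

We now evaluate the bound for the BSEC. Label $X$ by $\pm1$, label $Y$ by $\pm1$ with $0$ for erasure, and put $\theta=1-2q$.

\begin{theorem}\label{thm:noisy}
For $0\le p\le1/2$ and all $q$,
\[
\Cone(p,q)\le(1-p)(1-H(q))-\frac{3(1-2p)\theta^4}{(6+8\theta^2)\ln2}.
\]
Moreover, $\Cone(p,q)<R_3(p,q)$ if $p<1/2$ and $0<|q-1/2|\le0.07$.
\end{theorem}
\begin{proof}
We work in nats and may assume $\theta\ne0$. For an admissible tuple,
\[
I(X\wedge Y_0|Y_1,U)=I(X\wedge Y)-I(X\wedge U)-I(Y_0\wedge Y_1|U).
\]

Condition on $U=u$. Since $\E[X|Y_b,u]=\theta Y_b$, the variables $Y_0$ and $Y_1$ have a common mean $\bar y$, and $X$ has mean $\theta\bar y$. Let $v_b\le1$ be the variance of $Y_b$. Then ${\rm Cov}(X,Y_b)=\theta v_b$. Since $X$ is binary, with variance at most one, and the $Y_b$ are independent given $X$, we obtain ${\rm Cov}(Y_0,Y_1)\ge\theta^2v_0v_1$.

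Apply the Donsker--Varadhan inequality to $t(Y_0-\bar y)(Y_1-\bar y)$ for $t>0$. This function is at most $4t$. Under the product of the marginals, it has mean zero and variance $t^2v_0v_1$. Therefore
\[
I(Y_0\wedge Y_1|u)\ge v_0v_1\Big[t\theta^2-\frac{e^{4t}-1-4t}{16}\Big].
\]
Choose $e^{4t}=1+4\theta^2$. By the inequality $(1+x)\ln(1+x)-x\ge x^2/(2+2x/3)$, the bracket is at least $\kappa=3\theta^4/(6+8\theta^2)$.

Now $v_0v_1\ge v_0+v_1-1$, and the average of $v_b$ over $U$ is $1-p-\E\bar y^2$. Pinsker's inequality gives $I(X\wedge U)\ge\theta^2\E\bar y^2/2$. Thus
\[
I(X\wedge U)+I(Y_0\wedge Y_1|U)\ge\kappa(1-2p)+\Big(\frac{\theta^2}{2}-2\kappa\Big)\E\bar y^2.
\]
Since $\kappa\le3\theta^2/14$, the last term is nonnegative. This proves the bound.

For the comparison, let $\psi(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$ be the capacity in nats of the BSC with crossover probability $(1-x)/2$. Put $\theta_t=1-2q_t$, so that $1-2p_{t+1}=\theta_t^2$ and $|\theta_{t+1}|\le2|\theta_t|$. The chain rule for a pair of bits and their parity gives
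\[
2\psi(\theta_t)=\psi(\theta_t^2)+(1-p_{t+1})\psi(\theta_{t+1}).
\]
Substituting this into \eqref{eq:RT} twice, we find that $R_3$ equals $(1-p)\psi(\theta)-(1-2p)\Delta_3$ in nats, where
\[
\Delta_3=\frac{\psi(\theta^2)}2+\frac{\theta^2}4\big[\psi(\theta_2^2)+\theta_2^2\psi(\theta_3)\big].
\]
We have $\psi(x)\le(x^2/2)(1+0.4x^2)$. For $0<|\theta|\le0.14$, this gives
\[
\Delta_3\le\theta^4\big[0.2501+0.0049(8.02+36.02)\big]<0.467\,\theta^4,
\]
whereas $\kappa>0.487\,\theta^4$.
\end{proof}

For small $q$, a second round changes the first-order effect of the noise. The two-round protocol below uses the parity of a long block, as in \cite{SW}. The additional step is that $\Pb$ first sorts the indices, so that erasures do not spoil the parities.

\begin{theorem}\label{thm:low}
Fix $0<p<1/2$. As $q\to0$,
\begin{align}
\Cone(p,q)&\le p+(1-3p)H(q)+o(H(q)),\label{eq:low1}\\
C_{\mathtt{OT}}(p,q)&=p+(1-p)H(q)+o(H(q)).\label{eq:low2}
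\end{align}
The rate in \eqref{eq:low2} is attained with uniform inputs and two rounds.
\end{theorem}
\begin{proof}
Since $H(X|Y)=p+(1-p)H(q)$, for \eqref{eq:low1} it suffices to show $H(X|U,Y_0,Y_1)\ge(2p-o(1))H(q)$ uniformly over admissible tuples. Fix $0<a<1$, let $q$ be small, and put $\tau=q\log(q^{a-1}/2)$.

Condition on $U=u$. Let $\nu_\pm$ be the law of $X$, let $t=\min[\nu_+,\nu_-]$, and let $e_b=\Pr(Y_b=0)$. Then $e_b\le2t$, and $\Pr(Y_b=y)\ge\nu_y-q-e_b/2$ for $y=\pm1$.

Suppose first that $t\ge q^a$. For $y=\pm1$,
\[
\Pr(X=-y,Y_0=y,Y_1=0)=\Pr(Y_0=y)\frac{qe_1}{2\nu_{-y}}.
\]
Given $(Y_0,Y_1)=(y,0)$, the value $X=-y$ has probability at most $2q^{1-a}$. So these two events contribute to $H(X|u,Y_0,Y_1)$ at least
\[
\tau e_1\sum_{y=\pm1}\frac{\nu_y-q-e_0/2}{2\nu_{-y}}
\ge\tau e_1\Big[1-q^{1-a}-\frac{e_0}{4\nu_+\nu_-}\Big].
\]
The same holds with $Y_0$ and $Y_1$ interchanged. The event $Y_0=Y_1=0$ has probability $e_0e_1/(4\nu_+\nu_-)$ and leaves entropy $H(t)\ge q^a\ge2\tau$. It therefore offsets both terms containing $e_0e_1$, and
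\[
H(X|u,Y_0,Y_1)\ge\tau(1-q^{1-a})(e_0+e_1).
\]

If instead $t<q^a$, then $e_0+e_1\le4q^a$. Since $\E e_b=p$, averaging over $U$ gives
\[
H(X|U,Y_0,Y_1)\ge\tau(1-q^{1-a})(2p-4q^a).
\]
As $\tau/H(q)\to1-a$ and $a$ is arbitrary, \eqref{eq:low1} follows.

The upper bound in \eqref{eq:low2} is \eqref{eq:AC}. For achievability, take an even $L\sim1/(q\sqrt{\log(1/q)})$ and a margin $\Delta>0$. In the first round, $\Pb$ forms $\lfloor(1-\Delta)n/L\rfloor$ blocks of $L$ indices. Each block is independently designated as erased with probability $p$. It is filled with random unused erased indices if so designated, and with random unused non-erased indices otherwise. The indices run out with vanishing probability. Apart from that event, the announced blocks are by symmetry independent of the designations and of $(X^n,B)$. The sender replies with the parity of its input on each block.

Call a block good if it is not erased and its noise $Z^L$ has even parity, and bad otherwise. The receiver knows these labels, and they are independent of $X^n$. A block is bad with probability $p'=p+(1-p)r$, where $r=(1-(1-2q)^L)/2\sim Lq$. For small $q$, we have $p'<1/2$.

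The second round is the standard protocol on the blocks, with bad blocks in place of erasures. Its rate per block is $p'$ times the difference between $\Pb$'s conditional entropies of a bad block and a good block, namely
\[
p(L-1)+(1-p)rH(Z^L|{\rm odd})-p'H(Z^L|{\rm even}).
\]
Every vector of odd weight has at least $L$ distinct permutations, so $H(Z^L|{\rm odd})\ge\log L$. Also, $\Pr(Z_1=1|{\rm even})\le2Lq^2$. Letting $\Delta\to0$, the rate per channel use is at least
\[
p-\frac pL+(1-p)\frac rL\log L-H(2Lq^2).
\]
Here $(r/L)\log L\sim H(q)$, while $1/L$ and $H(2Lq^2)$ are $o(H(q))$.
\end{proof}

For $1/3<p<1/2$, a small crossover probability thus lowers the one-round capacity below its value $p$ at $q=0$, but raises the OT capacity above $p$.

\section{Discussions}\label{sec:discussion}

We have shown that, with uniform inputs, interaction strictly helps on the BSEC itself, both for small $q$ with $0<p<1/2$ and for $q$ near $1/2$ with $p<1/2$. In the latter regime its benefit is of lower order. The near-optimality of the recursive protocol observed there in \cite{SWY} can be reproduced, to leading order, in one round.

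It is natural to test these conclusions on the channel that \cite{SWY} proposed as likely to need two rounds.

\begin{example}
In \cite[Example 2]{SWY}, the input is a pair of bits. The output is $(x_1,\mathsf e)$, $(\mathsf e,x_2)$, or $(x_1,x_2)$, each with probability $1/4$. With the remaining probability $1/4$, one uniformly chosen bit is flipped. The OT capacity is $3/4$. We claim that it is attained in one round, with uniform inputs and $\delta_2=0$.

For each index, $\Pb$ announces whether an erasure occurred, together with a bit $A=J\oplus B$. If an erasure occurred, $J\in\{0,1\}$ is the position of the surviving symbol. Otherwise, $J=Y_1\oplus Y_2$. In both cases $J$ is uniform and independent of the input, so nothing is revealed about $B$.

If an erasure occurred, $\Pa$ appends the symbol in position $A\oplus b$ to the key $S_b$, for $b=0,1$. Otherwise, $\Pa$ reveals $X_1\oplus X_2$ and appends $X_1$ to $S_b$ for $b=A\oplus X_1\oplus X_2$. This $b$ equals $B$ exactly when no bit was flipped. When a bit was flipped, $X_1$ is uniform given $\Pb$'s view. So $\Pb$ knows $S_B$ and nothing about $S_{\overline B}$, and each key has about $n/2+n/4$ bits.
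\end{example}

In this example the parity of the noise is unbiased, so the receiver can announce parities in place of the sender. On the BSC with $q\ne1/2$ it is biased, which is why Protocol \ref{prot:main} needs secret sharing.

Two questions remain open. First, we have not determined $\Cone(p,q)$ at fixed $p<1/2$ and $q\notin\{0,1/2,1\}$. The constants in Theorem \ref{thm:positive} are very small, and we do not know whether Theorem \ref{thm:upper} or \eqref{eq:low1} is tight there. Second, our one-round upper bounds use the i.i.d.\ input. Theorem \ref{thm:perfect} fails without it, as the repetition coding of \cite{AC} shows for the BSC. We do not know whether the separations in Theorems \ref{thm:noisy} and \ref{thm:low} persist when the sender may precode its inputs.

\begin{thebibliography}{99}
\bibitem{Yao} A. C. Yao, ``Protocols for secure computations,'' in {\em Proc. FOCS}, 1982.
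\bibitem{Kilian} J. Kilian, ``Founding cryptography on oblivious transfer,'' in {\em Proc. STOC}, 1988.
\bibitem{CK} C. Cr\'epeau and J. Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in {\em Proc. FOCS}, 1988.
\bibitem{NW} A. C. A. Nascimento and A. Winter, ``On the oblivious-transfer capacity of noisy resources,'' {\em IEEE Trans. Inf. Theory}, vol. 54, no. 6, pp. 2572--2581, 2008.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``On oblivious transfer capacity,'' in {\em Information Theory, Combinatorics, and Search Theory}, LNCS 7777, pp. 145--166, 2013.
\bibitem{RP} K. S. Rao and V. M. Prabhakaran, ``A new upperbound for the oblivious transfer capacity of discrete memoryless channels,'' in {\em Proc. ITW}, 2014.
\bibitem{SWY} S. Suda, S. Watanabe, and H. Yamaguchi, ``An improved lower bound on oblivious transfer capacity via interactive erasure emulation,'' in {\em Proc. ISIT}, 2024, arXiv:2401.14965.
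\bibitem{SW} S. Suda and S. Watanabe, ``An improved lower bound on oblivious transfer capacity using polarization and interaction,'' in {\em Proc. ISIT}, 2025, arXiv:2501.11883.
\bibitem{Mergen} G. Mergen, ``Oblivious transfer capacity of the binary symmetric channel: Low-noise and tension bounds,'' preprint, Dec. 2026, as described in \cite{KW}.
\bibitem{KW} S. Koyama and S. Watanabe, ``A new lower bound on oblivious transfer capacity via reverse reconciliation,'' arXiv:2612.46743.
\bibitem{CC} H. Chen and R. Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in {\em Proc. CRYPTO}, 2006.
\bibitem{HIKN} D. Harnik, Y. Ishai, E. Kushilevitz, and J. B. Nielsen, ``OT-combiners via secure computation,'' in {\em Proc. TCC}, 2008.
\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Extracting correlations,'' in {\em Proc. FOCS}, 2009.
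\bibitem{BGMN} A. R. Block, D. Gupta, H. K. Maji, and H. H. Nguyen, ``Secure computation using leaky correlations (asymptotically optimal constructions),'' in {\em Proc. TCC}, 2018.
\bibitem{WS} Q. Wang and M. Skoglund, ``Linear symmetric private information retrieval for MDS coded distributed storage with colluding servers,'' in {\em Proc. ITW}, 2017.
\bibitem{FIKW} I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, ``On the download rate of homomorphic secret sharing,'' in {\em Proc. ITCS}, 2022.
\bibitem{TW} H. Tyagi and S. Watanabe, {\em Information-theoretic Cryptography}. Cambridge University Press, 2023.
\bibitem{GS} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' {\em J. Number Theory}, vol. 61, pp. 248--273, 1996.
\bibitem{Sti} H. Stichtenoth, {\em Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.
\bibitem{vN} J. von Neumann, ``Various techniques used in connection with random digits,'' {\em Nat. Bur. Standards Appl. Math. Ser.}, vol. 12, pp. 36--38, 1951.
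\end{thebibliography}

\end{document}
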